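# Exact Infinite-Horizon Routing with Recovering Rewards: Finite Memory and EXPSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a robot that moves on a directed graph whose rewards recover exponentially after each visit. Every reward depends on an unbounded past, so maximizing the long-run average is an infinite-state problem. Dimitrova et al. (2017) proved it NP-hard, gave an approximation algorithm, and asked whether finite memory suffices for optimality. We answer this question with the windowed objective recently developed for submodular trajectory rewards. Although every finite window overestimates long gaps, we show that its optimal value is exact once the window is doubly exponential. Hence some optimal path is eventually periodic, and the optimal value is a computable rational number. We also prove that doubly exponential memory can be necessary and that the value decision problem is EXPSPACE-complete, even when all discount factors equal 1/2. The upper bounds extend to teams of robots with overlapping sensing regions.

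## 1 Introduction

In a standard mean-payoff problem, a visit to a state always earns the same reward, and it is optimal to repeat a simple cycle. In persistent monitoring, a visit is worth more when the location has been left alone for longer. The controller must then track the time since each location was last visited. These times are unbounded, so it is unclear whether an optimal route has a finite description.

In this paper, we consider the *robot routing problem* of Dimitrova, Gavran, Majumdar, Prabhu and Soudjani [1]. Node $v$ generates expected reward $\lambda_v\ge0$ per step, and uncollected reward survives each step with probability $\gamma_v$. A visit made $\ell$ steps after the previous one therefore earns $\lambda_v(1+\gamma_v+\dots+\gamma_v^{\ell-1})$. Section 4.1 of [1] leaves open whether finite-memory strategies attain the optimal long-run average. To our knowledge, even the decidability of their value decision problem was unknown.

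### 1.1 Related Work

**Robot routing.** Dimitrova et al. [1] show that optimal strategies need memory, and that remembering the order of the latest visits is not enough. They prove NP-hardness and compute $\epsilon$-optimal paths by truncating the graph of elapsed times. The truncation depends on $\epsilon$ and does not decide equality with a threshold.

**Submodular trajectory rewards.** Zolfimoselo, Geroliminis and Kamgarpour [2] use the same reward for traffic monitoring over a finite horizon. They ignore visits made more than $m$ steps earlier. This gives an optimistic *windowed objective*, whose error they bound by the *pre-window curvature* $c_m$. Our starting point is this idea. We apply the error bound to a single deletion from a trajectory, and the optimism to a single insertion.

**Perpetual scheduling.** Klaška et al. [3] obtain optimal periodic schedules of exponential length, and PSPACE-hardness, for payoffs that are eventually affine in the elapsed time. Exponential recovery is not of this form. With hard deadlines, cyclic routing [4] and pinwheel scheduling [5] are PSPACE-complete. Recharging bandits, which have no travel constraints, admit an approximation scheme [6].

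**Proof techniques.** Our pigeonhole argument over scales is a form of Brown's lemma [7]. The lower bound borrows repeated squaring and complementary counters from Lipton [8], and Boolean constraints between consecutive periods from Orlin [9].

### 1.2 Contributions

1. We show that a window of doubly exponential length gives the exact optimal value. Finite memory therefore suffices whenever all $\gamma_v<1$.
2. We complete the answer to the question of [1] by showing that finite memory can fail when nodes with $\gamma_v=1$ and $\gamma_v<1$ are mixed. The value remains computable.
3. We prove that the value decision problem is EXPSPACE-complete and that optimal strategies can require doubly exponentially many memory states.

## 2 Problem Setting

We first fix notation and then define a model that includes both robot routing and multi-robot monitoring.

### 2.1 Notation

A *cycle* $\sigma$ is a nonempty closed walk, which may repeat states. We read it as a cyclic word of length $|\sigma|$. A *factor* is a sequence of at most $|\sigma|$ consecutive positions. We write $z^j$ for $j$ copies of $z$. All input numbers are rationals written in binary.

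### 2.2 Routing with Recovering Rewards

**Definition 1 (Routing instance).** An instance consists of a finite directed graph on states $\mathcal S$, an initial state, and a set $\mathcal E$ of $n\ge1$ targets. State $s$ *covers* a set $\mathcal C(s)\subseteq\mathcal E$. Target $e$ has a weight $w_e\ge0$ and a factor $\gamma_e\in(0,1)$. Every state is reachable and has a successor.

When a walk covers $e$, the *gap* $\ell$ is the time since it last covered $e$, and it earns $w_e(1-\gamma_e^\ell)$. The convention for first visits does not affect averages.

**Problem statement.** Let $J^*$ be the supremum, over infinite walks from the initial state, of the lower limit of the average reward. The *value decision problem* asks whether $J^*\ge\theta$ for a given rational $\theta$.

**Remark 1.** Robot routing with all $\gamma_v<1$ is the case $\mathcal C(v)=\{v\}$ and $w_v=\lambda_v/(1-\gamma_v)$. For a team of robots, $\mathcal S$ is the set of joint positions and $\mathcal C$ is the union of their sensing regions. This includes the infinite-horizon version of the traffic model of [2] with deterministic moves.

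## 3 Algorithms and Analysis

We first place $J^*$ between the values of two finite problems. We then show that these values coincide for a large enough window. Appendix A contains the full proofs.

### 3.1 Windowed Objective

Let $F(\sigma)$ be the total reward of a cycle, with gaps measured cyclically. The *windowed reward* $F_m(\sigma)$ is defined in the same way, except that a gap $\ell>m$ earns the full weight $w_e$. Put
$$W=\sum_e w_e,\qquad \gamma=\max_e\gamma_e,\qquad c_m=\gamma^{m+1}.$$
As in [2], we have $(1-c_m)F_m\le F\le F_m$. Define
$$J_m=\max_{|\sigma|\le m}\frac{F(\sigma)}{|\sigma|},\qquad \Phi_m=\sup_\sigma\frac{F_m(\sigma)}{|\sigma|}.$$

The *augmented graph* $G_m$ has states $\mathcal S\times\{1,\dots,m,\infty\}^{\mathcal E}$. It records each target's *age*, the time since it was last covered, and replaces ages above $m$ by $\infty$.

**Lemma 1.** *For $m\ge|\mathcal S|$, we have $J_m\le J^*\le\Phi_m$. The value $\Phi_m$ is attained, is nonincreasing in $m$, and equals the maximum cycle mean of $G_m$ under the windowed reward.*

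*Proof.* Cycles of the instance lift to cycles of $G_m$, and cycles of $G_m$ project to cycles of the instance. Both maps preserve length and windowed reward. Every finite walk in $G_m$ decomposes into simple cycles and a path of bounded length. The claims follow because $F\le F_{m+1}\le F_m$. ∎

### 3.2 Repeating and Deleting Loops

Every long walk contains a loop that interacts only weakly with its surroundings.

**Lemma 2.** *Let $L_0\ge|\mathcal S|$ and $L_{k+1}>2L_k^{n+1}$ be integers. Let $y$ be a factor of length $L_{n+1}$ of a cycle $\sigma$. For some $k\le n$, $y$ has a factor $z$ that is a cycle of length at most $L_k^{n+1}$ and has the following property. If $\sigma[j]$ is the cycle obtained by replacing $z$ with $z^j$, then for every $m$,*
$$F_m(\sigma[j])\ge F_m(\sigma)+(j-1)F_m(z)\qquad(j\ge1),\tag{1}$$
$$F_m(\sigma[0])\ge F_m(\sigma)-F_m(z)-Wc_{L_{k+1}-|z|}.\tag{2}$$

*Proof sketch.* At some scale there is a stretch in which each target is either frequent or absent. A loop that restores the ages of the frequent targets affects only one long gap of each absent target.

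### 3.3 Exactness of a Finite Window

Let $D$ be a common denominator of all $w_e$ and $\gamma_e$. Set $\alpha=6(n+1)$, $\chi=\alpha^{n+3}$, and
$$Q=\big\lceil\max\{10,\ n+1,\ |\mathcal S|,\ \log_2D,\ \log_2(1+W),\ 1/(1-\gamma)\}\big\rceil.$$

**Lemma 3.** *Let $h\ge Q$ be an integer, let $N=h^\chi$, and let $\theta$ have denominator at most $2^{h^3}$. If $J_N\le\theta$, then $\Phi_N\le\theta$.*

*Proof sketch.* Take a cycle whose windowed mean exceeds $\theta$. We delete loops of mean below $\theta$ and repeat loops of mean exactly $\theta$. Eventually every gap is either short or very long. The window error is then smaller than any positive excess over $\theta$.

**Theorem 1.** *For $m^*=Q^{\alpha^{(n+1)(n+4)}}$,*
$$J_{m^*}=J^*=\Phi_{m^*}.$$
*In particular, $J^*$ is rational and is attained by reaching and repeating a cycle of length at most $m^*$.*

*Proof sketch.* By (2), some short cycle has a mean extremely close to $\Phi_{m^*}$. A comparison of denominators shows that no cycle of moderate length is better. Lemma 3 extends this to all cycles.

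The resulting algorithm computes a maximum mean cycle of $G_{m^*}$. The model of [1] also allows $\gamma_v=1$, which the next result includes.

**Corollary 1.** *The value decision problem is in EXPSPACE for robot routing with $\gamma_v\in(0,1]$, and for the teams of Remark 1. If factors equal to 1 and below 1 both occur, there may be no optimal finite-memory strategy.*

The existence of a periodic optimum does not depend on the exponential form of the reward.

**Proposition 1.** *Suppose that a gap $\ell$ of target $e$ earns $r_e(\ell)$, where each sequence $r_e$ has a finite limit. Then some cycle attains $J^*$.*

## 4 Computational Hardness

The doubly exponential behavior in Theorem 1 is unavoidable, even for one robot.

**Theorem 2.** *The value decision problem for robot routing is EXPSPACE-complete. Hardness holds with $\gamma_v=1/2$ for all $v$. There are also such instances of size polynomial in $k$ in which every optimal cycle has length at least $2^{2^k}$.*

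A strategy with $K$ memory states eventually repeats a cycle of length at most $K|\mathcal S|$. The last claim therefore gives the memory lower bound.

*Proof sketch.* We store a counter as the position of a mark within a frame of $P$ rounds. Concavity of the reward penalizes any incorrect movement of the marks. These counters measure out frames of length $P^2$, and iteration gives doubly exponential counters.

Correct operation still has a cost, and this cost has too many digits to be written in the threshold. We therefore let each level incur additional costs that fill in the missing digits, so that the total telescopes to a short rational. Appendix B carries this out under Boolean constraints, and Appendix C enforces those constraints with node weights.

## 5 Conclusion

We showed that the windowed objective has the exact optimal value at a finite window length. This answers the finite-memory question for robot routing and, with the lower bound, determines the complexity of its value decision problem. Our upper bounds assume deterministic moves, and our lower bound uses unequal weights written in binary. Stochastic moves and the complexity for equal weights remain open.

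## Appendix A. Analysis of the Windowed Objective

Since $\gamma^Q\le1/2$, every integer $x\ge Q$ satisfies
$$xD^{x+1}\le2^{x^3},\qquad Wc_y\le 2^{x-x^4}<2^{-3x^3}\quad\text{for }y\ge x^5.\tag{3}$$
Every value $F_x(\sigma)$ is an integer multiple of $D^{-(x+1)}$, and $F_x(\sigma)=F(\sigma)$ when $|\sigma|\le x$. Thus $J_x$ has denominator at most $2^{x^3}$.

### A.1 Proof of Lemma 2

Start with $y_{n+1}=y$. If $y_{k+1}$ has a factor of length $L_k$ that covers fewer targets, call it $y_k$ and continue. There are only $n$ targets, so this fails for some $k\ge0$. Let $U$ be the set of targets covered by $y_{k+1}$. Every factor of $y_{k+1}$ of length $L_k$ covers all of $U$.

After the first $L_k$ positions of $y_{k+1}$, all targets in $U$ have age at most $L_k$. Among the next $L_k^{n+1}+1$ positions, two positions $t<t'$ have the same state and the same ages on $U$. Let $z$ consist of positions $t,\dots,t'-1$.

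The factor $z$ is a cycle, and it covers all of $U$, since otherwise an age would increase. Its gaps within $\sigma$ equal its own cyclic gaps. Repeating or deleting it leaves all other gaps of targets in $U$ unchanged. These targets therefore contribute a change of exactly $(j-1)F_m(z)$ for every $j\ge0$.

For a target outside $U$ that $\sigma$ covers, only the gap spanning $y_{k+1}$ changes. For $j\ge1$ this gap does not shrink, which gives (1). For $j=0$ it remains larger than $L_{k+1}-|z|$, so its reward falls by at most $w_ec_{L_{k+1}-|z|}$. This gives (2). ∎

### A.2 Proof of Lemma 3

Set $L_k=h^{\alpha^k}$, $L=L_{n+1}$, $M=3L$ and $K=M^5$. Note that $M^\alpha\le N$. Define the *excess* of a cycle by
$$X(\sigma)=F_M(\sigma)-\theta|\sigma|.$$
By assumption, cycles of length at most $L$ have $X\le0$. Call such a cycle *neutral* if $X=0$. Suppose that $\Phi_N>\theta$. Then $\Phi_M>\theta$, so some cycle has positive excess.

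*Step 1 (normalizing the cycle).* A *marking* of a cycle is a possibly empty family of disjoint factors, each of the form $z^K$ with $z$ neutral. Among all marked cycles with positive excess, choose $\sigma$ with the fewest unmarked positions.

We claim that $\sigma$ has no unmarked factor of length $L$. Otherwise, Lemma 2 gives a cycle $z$ in that factor with $|z|\le x:=L_k^{n+1}$, where $L_{k+1}=x^6$.

- If $X(z)=0$, replace $z$ with $z^K$ and mark it. By (1), the excess does not decrease.
- If $X(z)<0$, then $X(z)\le-2^{-2x^3}$ by the denominator bounds. By (2) and (3), deleting $z$ increases the excess by at least $2^{-2x^3}-2^{-3x^3}$.

Both operations reduce the number of unmarked positions, which proves the claim. The marking is nonempty, since otherwise $|\sigma|<L$ and $X(\sigma)\le0$.

*Step 2 (separating the gaps).* Consider the positions strictly between two consecutive coverings of a target $e$. If they contain a whole marked factor, the gap exceeds $K$.

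Otherwise, they consist of at most one unmarked stretch and at most two pieces of marked factors. Each such marked factor $z^K$ contains an endpoint of the gap. It therefore covers $e$ in every copy of $z$, and the piece has length below $L$. Thus every gap of $\sigma$ is at most $M$ or larger than $K$.

*Step 3 (extracting a short cycle).* Lift $\sigma$ to $G_K$ and decompose it into simple cycles. The excess is additive over this decomposition, so one of them, $\sigma'$, has positive excess. By the denominator bounds, $X(\sigma')\ge2^{-2M^3}$.

The augmented states of $\sigma'$ occur in $\sigma$, so $\sigma'$ also has no gap in $(M,K]$. Moreover,
$$|\sigma'|\le|\mathcal S|(K+1)^n\le M^\alpha\le2^{M^3}.$$
Only gaps larger than $K$ contribute to $F_M(\sigma')-F(\sigma')$. By (3),
$$F(\sigma')-\theta|\sigma'|\ge X(\sigma')-|\sigma'|Wc_K>2^{-2M^3}-2^{M^3}2^{-3M^3}=0.$$
Since $|\sigma'|\le N$, this contradicts $J_N\le\theta$. ∎

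### A.3 Proof of Theorem 1

Set $L_k=Q^{(\alpha\chi)^k}$, so that $L_{n+1}=m^*$. Take a cycle attaining $\Phi_{m^*}$ and repeat it until its length exceeds $m^*$. Lemma 2 gives a cycle $z$ with $|z|\le x:=L_k^{n+1}$. With $N=x^\chi$, we have $L_{k+1}=N^6$.

After deleting $z$, the windowed mean is still at most $\Phi_{m^*}$. Hence (2) and (3) give
$$F(z)-\Phi_{m^*}|z|>-2^{-3N^3}.$$
It follows that $J_x\le J_N\le\Phi_{m^*}<J_x+2^{-3N^3}$. Both $J_x$ and $J_N$ have denominators at most $2^{N^3}$, so they are equal.

Lemma 3 with $h=x$ and $\theta=J_x$ now yields $\Phi_N\le J_x$. Since $x\le N\le m^*$, Lemma 1 completes the proof. ∎

### A.4 Proof of Corollary 1

First assume that all factors are below 1. Both $n$ and $\log Q$ are polynomial in the input size, also for teams. Thus $G_{m^*}$ has doubly exponentially many states. After clearing denominators, its rewards minus $\theta$ have doubly exponentially many bits.

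By Theorem 1, $J^*\ge\theta$ exactly when this weighted graph has a cycle of nonnegative weight. The weights can be computed by repeated integer squaring, and the cycle can be detected by repeated max-plus matrix squaring. Both use uniform circuits of depth polylogarithmic in the size of the weighted graph. Evaluating these circuits recursively takes exponential space in the original input.

Now allow $\gamma_v=1$. Every walk eventually stays in a strongly connected component $\mathcal K$ that contains a cycle. We claim that the optimal value within $\mathcal K$ is
$$J^*_{\mathcal K}+\sum_{v\in\mathcal K:\,\gamma_v=1}\lambda_v,\tag{4}$$
where $J^*_{\mathcal K}$ counts only nodes with $\gamma_v<1$. A node with $\gamma_v=1$ yields at most $\lambda_v$ per step, which gives the upper bound. It yields exactly $\lambda_v$ per step on any cycle through it. Cycles consisting of many copies of a cycle attaining $J^*_{\mathcal K}$, followed by one tour of $\mathcal K$, therefore approach (4). It remains to test each reachable component.

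For the last claim, take edges $u\to u$, $u\to v$ and $v\to u$, with $\lambda_u=\lambda_v=1$, $\gamma_u=1/2$ and $\gamma_v=1$. A cycle avoiding $v$ has mean 1. A cycle visiting $v$ with frequency $f>0$ has mean $2-f/2$. The optimal value 2 is attained by $uvu^2vu^3v\cdots$, but by no eventually periodic walk. ∎

### A.5 Proof of Proposition 1

Every infinite walk visits some state infinitely often. Closing a segment between two such visits into a cycle changes its reward by a bounded amount. Hence $J^*=\sup_mJ_m$.

Suppose that $J_m<J^*$ for all $m$. Choose scales for Lemma 2 inductively, writing $x_k=L_k^{n+1}$, so that the total oscillation of the sequences $r_e$ beyond $L_{k+1}-x_k$ is below $(J^*-J_{x_k})/2$. Fix $\theta$ with $(J^*+J_{L_{n+1}})/2<\theta<J^*$.

A shortest cycle of mean above $\theta$ is longer than $L_{n+1}$. Delete the loop $z$ constructed in Appendix A.1. The excess over $\theta$ increases by at least $(\theta-J_{x_k})|z|-(J^*-J_{x_k})/2>0$, which contradicts minimality. ∎

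## Appendix B. Timer Systems

A *timer system* consists of Boolean variables, a CNF formula $\psi(x,x')$, and a base $B$. Some variables are *timers* and have positive weights. A *run* is a sequence of assignments, called *rounds*. It is *legal* if all consecutive pairs satisfy $\psi$. Whenever a timer of weight $A$ is on for $\ell$ consecutive rounds and off immediately before and after, the run pays $AB^{-\ell}$.

**Lemma 4.** *Fix a language $\mathcal L\in\mathrm{EXPSPACE}$. From a word $u$ and an integer $\rho$ above an absolute constant, one can compute a timer system with $B=2^\rho$ and a rational $R\in(0,1)$ in time polynomial in $|u|+\rho$. The size of $\psi$ is bounded by a polynomial in $|u|$ alone, and the following hold.*

*(a) If $u\in\mathcal L$, some periodic legal run has mean cost $R$.*

*(b) Every legal run of $\tau$ rounds costs at least $R'\tau-1$, where $R'=R$ if $u\in\mathcal L$, and $R<R'\le1$ otherwise.*

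*(c) Every periodic legal run of mean cost $R$ has period at least $2^{2^{|u|}}$.*

### B.1 Construction

Let $P_0$ be a sufficiently large constant power of two, and put
$$P_{k+1}=P_k^2,\qquad T_k=P_k^5,\qquad p_k=\lfloor\log_BP_k\rfloor,\qquad t_k=\lfloor\log_BT_k\rfloor.$$
A deterministic Turing machine that halts in space $s$ can be simulated by a deterministic three-counter machine with time and counter values $2^{O(s)}$ [10]. Hence, for some polynomially bounded $\nu\ge|u|$, a three-counter machine of polynomial size decides whether $u\in\mathcal L$, starting from zero counters, with time and values below $P_\nu$. We build levels $k=0,\dots,\nu$.

**Frames and marks.** Each level has *ticks*, which divide time into *frames*. A binary counter in $\psi$ produces a level-0 tick every $P_0$ rounds.

Each level also has a finite control, updated once per frame, and a constant number of counters. Each counter has a *mirror*. Let $d$ be the number of counters and mirrors per level, and assume $B>d$. The formula requires each of them to *mark* exactly one round in each frame. Its value is the offset of that round, starting from zero.

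The control can test whether a mark is in the first or last round of the frame. The outcomes are guessed at the tick and checked by $\psi$. From its state and these outcomes, the control prescribes a change $\delta\in\{-1,0,1\}$ for each counter and the opposite change for its mirror.

**Counter timers.** The formula does not enforce the prescribed changes. Instead, for each counter or mirror with prescribed change $\delta$, it switches on a timer at its mark and switches that timer off at its next mark. The timer has weight
$$A_kB^\delta,\qquad\text{where }A_k=(B-1)P_kB^{-p_k}/d.$$
We use a separate timer for each $\delta$ and each frame parity, so these intervals never merge. Note that $A_k\ge1$ and $dA_k\le B^2$.

Suppose that a frame has length $P_k$, and a value is $x$ in this frame and $x'$ in the next. The cost is then
$$A_kB^{-P_k}B^{-\varepsilon},\qquad \varepsilon=x'-x-\delta.\tag{5}$$
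A sequence of consecutive frames is *correct* if they all have length $P_k$ and all errors $\varepsilon$ between them vanish.

**Clock.** Four counters form a clock, each with a direction bit. On receiving a pulse, such a counter moves one step in its direction. If it is already at that end of the frame, it instead reverses direction and passes the pulse to the next counter. The first counter receives a pulse in every frame.

In a correct sequence, each counter passes on exactly every $P_k$-th pulse it receives, whatever its initial state. A pulse passed by the first counter produces a level-$(k+1)$ tick at the end of the frame. A pulse passed by the fourth starts a new *epoch*. Within a correct sequence, these ticks are $P_{k+1}$ rounds apart and epochs last $T_k$ rounds.

**Programs.** At the start of an epoch, the control restarts a program, which first clears the counters outside the clock. To *emit* $\ell$ means to switch on the level's output timer for exactly $\ell$ rounds.

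- At level $k<\nu$, the output timer has weight $(B-1)T_kB^{-t_k}$. The program emits $i-t_k$ for every integer $i\in(2P_k,2P_{k+1}]$ except $i=P_{k+1}+p_{k+1}$.
- At level $\nu$, the output timer has weight $T_\nu B^{-t_\nu}$. The program emits $2P_\nu-t_\nu$ and then simulates the counter machine. The formula forbids the rejecting state.

Each program idles after finishing.

These programs fit in an epoch. Write $P=P_k$ and store numbers below $P^3$ as three base-$P$ digits. Copying, adding, subtracting and comparing them takes $O(P)$ frames. The constants $t_k,p_{k+1}<P$ have $O(k+1)$ bits for every $B$. They are stored in the control and loaded by doubling in $O(P)$ frames.

To emit $\ell_1P+\ell_0$, switch the timer on at a tick, count off $\ell_1\le2P$ frames, and switch it off at the mark of a counter holding $\ell_0$. Each program thus takes $O(P^3)$ frames, which is below $P^4$ for large $P_0$.

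All the rules are checked by polynomial-size circuits on consecutive rounds, which we convert to CNF with auxiliary variables. The size bound does not depend on $\rho$. The weights are computable in polynomial time, because $P_kB^{-p_k}$ and $T_kB^{-t_k}$ are powers of two whose exponents are remainders modulo $\rho$.

### B.2 Proof of Lemma 4

*Step 1 (cost of correct operation).* By (5), the counter timers of level $k$ cost $(B-1)B^{-P_k-p_k}$ per round. For $k<\nu$, the emission with index $i$ costs $(B-1)B^{-i}$ per round. The omitted index is supplied by the counter timers of level $k+1$. The total rate is therefore
$$(B-1)B^{-P_0-p_0}+\sum_{i=2P_0+1}^{2P_\nu}(B-1)B^{-i}+B^{-2P_\nu}=(B-1)B^{-P_0-p_0}+B^{-2P_0}.$$
Let $R$ be this number, which has $O(\rho)$ bits. If $u\in\mathcal L$, operate all levels correctly and give the mirror of a counter with value $x$ the value $P_k-1-x$. This run is legal and eventually periodic, which proves (a).

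*Step 2 (decomposing an arbitrary run).* Fix a legal run of $\tau$ rounds. We construct partitions $\mathcal I_0,\dots,\mathcal I_{\nu+1}$ of the run into intervals. For $k\le\nu$, each interval of $\mathcal I_k$ has a possibly empty *core*. This is a sequence of consecutive level-$k$ frames of length $P_k$ that misses at most $3P_k$ rounds of the interval.

The partition $\mathcal I_0$ has one interval, with a core that avoids the first and last rounds. Given $\mathcal I_k$, call a frame boundary inside a core a *fault* if some error there is nonzero. Let $Z_k$ be the number of faults, and cut at them to obtain $\mathcal I_{k+1}$. Thus
$$|\mathcal I_k|=1+\sum_{j<k}Z_j.$$

Each new interval contains a correct level-$k$ sequence that misses at most $3P_k$ of its rounds. The complete level-$(k+1)$ frames in this sequence miss at most $3P_k+2P_{k+1}\le3P_{k+1}$ rounds, and form the new core. Similarly, its complete level-$k$ epochs miss at most $3T_k$ rounds.

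*Step 3 (bounding the cost).* Consider an interval $I\in\mathcal I_k$ whose core has $f\ge|I|/P_k-3$ frames and $Z$ faults. The prescribed changes of a counter and its mirror cancel. The sum of all errors in the core therefore telescopes and is at most $dP_k$. For integers $\varepsilon$ and $B\ge4$,
$$B^{-\varepsilon}\ge1-\varepsilon+B^{-1}\mathbf 1\{\varepsilon\ne0\}.$$
By (5), the level-$k$ counter timers in the core cost at least
$$A_kB^{-P_k}\big(d(f-1)-dP_k+Z/B\big)\ \ge\ (B-1)B^{-P_k-p_k}|I|-2P_kB^{2-P_k}+ZB^{-P_k-1}.$$

Every complete correct epoch pays its intended output cost, whose rate is at most $B^{-2P_k}$. Summing over intervals and levels, the cost of the run is at least
$$R\tau+\sum_{k=0}^\nu\Big(Z_kB^{-P_k-1}-2P_kB^{2-P_k}|\mathcal I_k|-3T_kB^{-2P_k}|\mathcal I_{k+1}|\Big).$$
For large $P_0$, uniformly in $k$ and $B\ge2$,
$$\sum_{j>k}2P_jB^{2-P_j}+\sum_{j\ge k}3T_jB^{-2P_j}\le\tfrac12B^{-P_k-1}.$$
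After substituting for $|\mathcal I_k|$, each $Z_k$ therefore has coefficient at least $\kappa=\frac12B^{-P_\nu-1}$, and the constant term is at least $-1/2$. Hence
$$\text{cost}\ \ge\ R\tau-1+\kappa|\mathcal I_{\nu+1}|.\tag{6}$$

This proves (b) for $u\in\mathcal L$. If $u\notin\mathcal L$, a complete correct epoch at level $\nu$ would reach the forbidden state. Every interval of $\mathcal I_{\nu+1}$ then has length at most $3T_\nu$, and (b) holds with $R'=R+\kappa/(3T_\nu)$.

For (c), apply (6) to many periods of a run with mean cost $R$. We obtain $|\mathcal I_{\nu+1}|\le1/\kappa$, so some interval is long enough to contain a frame of length $P_\nu$. The period is then at least $P_\nu\ge2^{2^{|u|}}$. ∎

## Appendix C. Proof of Theorem 2

Membership is Corollary 1. For hardness, we realize the system of Lemma 4 by robot routing with all factors equal to $1/2$. We specify weights $w_v$ and set $\lambda_v=w_v/2$. A *blank* is a node of weight zero that belongs to only one of the paths below.

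For each timer, add an indicator variable that $\psi$ requires to be true exactly when the timer switches on. By adding copies of variables, we may also assume that no clause mentions a variable twice, counting $x$ and $x'$ as the same variable.

### C.1 The Graph

The graph has $\Lambda$ layers arranged cyclically. A *block* is one pass through the layers. There are $p$ *slots*, indexed cyclically by $1,\dots,p$, where $4\mid p$.

Slot $i$ has a node $a_i$ in layer 1, with edges to two nodes $b_i$ and $f_i$ in layer 2. These are the *heavy* nodes. A path of blanks leads from $b_i$ to $a_{i+1}$. One or more *routes* lead from $f_i$ to $a_{i+1}$. Their interior nodes are blanks except as specified next.

For $1\le i<p$, a *spacer* $g_i$ lies on all routes of slots $i$ and $i+1$. It is in layer 3 for odd $i$ and in layer 4 for even $i$.

Only slots with $4\mid i$ carry data. In increasing order, the data slots are the variable slots, the early anchor slots, the clause slots and the late anchor slots. A variable slot has one route per truth value, and a clause slot has one route per literal. Every other slot has one route.

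Each of the following nodes has its own layer after layer 4.

- Each literal occurrence has a *conflict node*. It lies on that literal's clause route, on the variable route that falsifies the literal, and on the route of its own anchor slot. The anchor is late for an unprimed literal and early for a primed literal.
- Each variable route and clause route has a *bonus node*. It lies on that route and on the route of its own anchor slot.
- Each timer has a *timer node*, which lies only on the route that sets the timer to off.

By padding, we choose $p$ and $\Lambda$ from the size bound on $\psi$ alone. We then apply Lemma 4 with $\rho=2p\Lambda$. A round will correspond to $2p$ blocks, or $\rho$ steps.

**Lemma 5.** *Every path from $f_i$ to $a_{i+1}$ with no intermediate node in layer 1 is a route of slot $i$.*

*Proof.* For a slot without data, the endpoint determines the path backward to layer 4, and $f_i$ determines it in layer 3.

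Now let $i$ be a data slot. Leaving its routes at a spacer leads to slot $i-2$, $i-1$ or $i+1$. These slots carry no data, so the path ends at the wrong node.

In later layers, a path that enters an anchor route from elsewhere continues to that slot's end. A path that enters a clause route from elsewhere ends in that slot or in the anchor slot of its bonus node. Hence a path that leaves a variable route cannot return to its slot.

A path that leaves a clause route enters an anchor route or a variable route. The later conflict nodes of that variable route belong to other clauses, so it cannot return either. Finally, an anchor route has only one shared node after layer 4, so it cannot be re-entered. ∎

### C.2 Heavy Nodes and Spacers

Give the heavy nodes weight $W_1$ and the spacers weight $W_2$, both fixed below. A gap of $\ell$ blocks earns $\varphi(\ell)=1-2^{-\Lambda\ell}$ per unit weight.

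For $q\in\{p,2p\}$, let $\mu=(\varphi(q+1)-\varphi(q-1))/2$. This slope is at least $B^{-1}$ and differs from both adjacent increments of $\varphi$ by at least $B^{-1}$. Concavity gives
$$\varphi(\ell)\le\varphi(q)+\mu(\ell-q)-B^{-1}\mathbf 1\{\ell\ne q\}.$$

Consider a cycle with $H$ blocks. Call a block *defective* if its layer-1 gap is not $p$ or its layer-2 gap is not $2p$. If some heavy node is never visited, call every block defective. Let $Y$ be the number of defective blocks. The gaps of each visited node sum to $H$, so the heavy nodes earn at most
$$W_1\big(H\varphi(p)+H\varphi(2p)-Y/B\big),\tag{7}$$
with equality when $Y=0$.

In a stretch of at least $4p$ nondefective blocks, layer 1 repeats a permutation of its $p$ nodes, and layer 2 repeats a permutation of its $2p$ nodes. Each $b_i$ occurs and forces $a_{i+1}$ to follow $a_i$. By periodicity, $a_{i+1}$ follows $a_i$ throughout the stretch. The walk thus sweeps the slots in order and uses $b_i$ and $f_i$ in alternate sweeps. By Lemma 5, it follows a route of slot $i$ after $f_i$, except possibly in the last block.

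Call a cycle with $Y=0$ *aligned* if $f_i$ and $f_{i+1}$ are used in different sweeps for all $i<p$. Each spacer then has gaps $p-1$ and $p+1$. In a nonaligned cycle with $Y=0$, some spacer instead has gaps $1$ and $2p-1$. Per $2p$ blocks, this loses
$$W_2\big(\varphi(p-1)+\varphi(p+1)-\varphi(1)-\varphi(2p-1)\big)\ge W_2/B.\tag{8}$$

### C.3 Aligned Cycles

In an aligned cycle, the routes of all data slots are used in the same sweeps. Start a round at each such sweep. The variable routes then define a cyclic run of $\tau=H/(2p)$ rounds.

**Timer nodes.** For a timer of weight $A$, give its node weight $AB$. An on-interval of length $\ell$ creates a gap of $(\ell+1)\rho$ steps. The node therefore earns exactly
$$A(B-1)\cdot\#\{\text{off rounds}\}+A\cdot\#\{\text{on-intervals}\}-\sum_{\text{on-intervals}}AB^{-\ell}.\tag{9}$$
If the timer is always on, all three terms are zero.

**Conflict nodes.** Let $A_\Sigma$ be the sum of the timer weights, and give each conflict node weight $W_3=B(2+A_\Sigma)$. Between consecutive anchor visits, a conflict node has two optional visits. One is in its clause slot. By the placement of the anchor, the other is in its variable slot in the round to which the literal refers. Both occur exactly when the clause selects this literal and the literal is false.

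Each optional visit alone adds a fixed amount. If the two times divide the anchor gap into lengths $\ell_1,\ell_2,\ell_3$, then making both visits adds the sum of these amounts minus
$$W_3\,2^{-\ell_2}(1-2^{-\ell_1})(1-2^{-\ell_3})\ \ge\ W_3/B=2+A_\Sigma.\tag{10}$$

**Bonus nodes.** Credit each fixed amount above to its route. Credit the first term of (9) to the timer's off route, and credit $A$ to the true route of its indicator.

The optional visit to a bonus node adds a fixed positive multiple of its weight. We can therefore choose nonnegative bonus weights so that all routes of a slot have equal total credit. These weights have polynomially many bits.

Let $r_0$ be the sum, per round, of these credits, the rewards from anchor visits alone, and the aligned spacer reward. Suppose that the run has $V$ illegal transitions. Each incurs at least one loss (10). At each of them, the indicators understate the second term of (9) by at most $A_\Sigma$ in total. The nonheavy nodes therefore earn at most
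$$r_0\tau-\text{timer cost}-2V.\tag{11}$$
Equality holds for a legal run in which every clause selects a true literal.

If $V\ge1$, cut the run at its illegal transitions and apply Lemma 4(b) to the $V$ pieces. If $V=0$, apply it to arbitrarily many periods. In both cases the timer cost is at least $R'\tau-V$. Thus (11) is at most $(r_0-R')\tau-V$.

### C.4 Arbitrary Cycles

Let $\Omega_3$ be the total weight of the timer, conflict and bonus nodes, and set $W_2=B(3\Omega_3+1)$. When $Y=0$, each of these nodes is visited at most three times per $2p$ blocks. By (8), a nonaligned cycle with $Y=0$ has nonheavy reward at most $r_0-1\le r_0-R'$ per $2p$ blocks. Note also that $r_0\ge1$.

Now let $Y\ge1$, and let $\Omega_2$ be the total weight of the nonheavy nodes. Discard the defective blocks and all nondefective stretches shorter than $4p$. Trim every other stretch to a multiple of $2p$ blocks that starts at $a_1$ and is followed by $a_1$ within the stretch. This discards at most $5pY$ blocks, each with nonheavy reward at most $\Omega_2$.

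Each remaining stretch closes into a cycle without defects. Closing it affects only the first visit to each node, so it changes the nonheavy reward by at most $\Omega_2$. The nonheavy reward of the original cycle is therefore at most
$$(r_0-R')H/(2p)+6p\Omega_2Y.$$

Set $W_1=B(6p\Omega_2+1)$ and $r_1=r_0+2pW_1(\varphi(p)+\varphi(2p))$. Together with (7), these bounds show that every cycle satisfies
$$F(\sigma)\le\frac{r_1-R'}{\rho}\,|\sigma|-Y.$$

Take initial node $a_1$ and threshold $\theta=(r_1-R)/\rho$. The instance is computable in polynomial time. If $u\notin\mathcal L$, Theorem 1 gives $J^*\le(r_1-R')/\rho<\theta$. If $u\in\mathcal L$, Lemma 4(a) and equality in (7) and (11) give $J^*=\theta$. This proves EXPSPACE-hardness.

When $u\in\mathcal L$, an optimal cycle must have $Y=0$. It must be aligned, since $R<1$, and it must encode a legal run of mean cost $R$. By Lemma 4(c), its length is at least $2^{2^{|u|}}$. Taking $\mathcal L$ to be the language of all words proves the last claim. ∎

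**Remark 2.** Hardness also holds if every $\lambda_v$ must be positive. Give each node of weight zero the parameters $\lambda_v=\gamma_v=1$ instead. The graph is strongly connected, so by (4) the value increases by exactly the number of these nodes.
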